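\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\begin{document}

\title{The Two Ends of the Time-Dependent ROC Curve:\\ Minimax Bounds for Partial Areas under\\ Marker Dependent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial area under the time-dependent ROC curve (pAUC) summarizes a biomarker over a range, of length $\alpha$, of either low false positive rates or high true positive rates. We show that the two versions require different sample sizes under marker dependent censoring. The time point is fixed, and the conditional survivor function has H\"older smoothness $\beta\geq1$ in the rank of the marker. The case and control probabilities and the conditional probability of remaining uncensored are bounded away from zero, but censoring need not vary smoothly with the marker. For $\alpha\leq1/2$, the minimax absolute error at high true positive rates is of order $\min\{\alpha,\sqrt{\alpha/n}\}$, as for complete data. At low false positive rates, the term $(\log n/n)^{\beta/(\beta+1)}(\log n)^{-2}$ must be added to $\sqrt{\alpha/n}$, and this lower bound is attained within a factor $(\log\log n)^4$. Apart from logarithms, estimating the rescaled pAUC thus takes $\alpha^{-1}$ subjects at one end of the curve and $\alpha^{-1-1/\beta}$ at the other. An imputation rule with no bandwidth attains both exponents for every $\beta\geq1$. For the comparison of two biomarkers in a paired design, with $1\leq\beta\leq2$ and a joint density bounded above and below, the rate is $\min\{\alpha,n^{-\beta/(\beta+2)}\}$ up to logarithms.
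\end{abstract}

\section{Introduction}

A diagnostic test is rarely used at all of its possible thresholds. When a positive result leads to a hazardous treatment, only a small false positive rate (FPR) can be tolerated. When a negative result ends the examination, the true positive rate (TPR) has to be close to one. The partial area under the receiver operating characteristic (ROC) curve, or pAUC, was adopted for the first situation by McClish (1989) and for the second by Jiang, Metz, and Nishikawa (1996). With complete data the two areas are exchanged by relabeling cases and controls, so that a procedure for one of them, such as that of Dodd and Pepe (2003), serves equally for the other.

For a failure time $T$, a baseline marker $Y$, and a time point $t$, Heagerty, Lumley, and Pepe (2000) took $\{T\leq t\}$ as the cases and $\{T>t\}$ as the controls. Hung and Chiang (2011) estimated the resulting pAUC through the nearest neighbor method of Akritas (1994), which allows censoring to depend on the marker. They obtained a Gaussian limit for a fixed distribution and a fixed FPR range $[0,\alpha]$, and referred the restricted TPR version to the symmetry above. They also observed in simulations that their estimator deteriorates for small $\alpha$, described bandwidth selection as the cost of marker dependent censoring, and left the comparison of paired biomarkers for future study. These remarks raise the question of how large the sample size $n$ must be relative to $\alpha$ for any estimator, and whether the answer is the same at both ends of the curve.

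Subsequent work does not settle this question. Blanche, Dartigues, and Jacqmin-Gadda (2013) compared ROC estimators under marker dependent censoring, and Breum and Martinussen (2024) developed efficient estimators of the whole area. Nonasymptotic bounds for the nearest neighbor Kaplan-Meier estimator were given by Chen (2019), and minimax rates for the related missing data problem by Robins, Li, Mukherjee, Tchetgen Tchetgen, and van der Vaart (2017). The last two papers keep the conditional probability of being at risk, or of being observed, above a fixed constant. As shown in Section 2, such a bound on the probability of being at risk forces the pAUC to be $O(\alpha^2)$, the order of a useless marker. It therefore excludes the markers for which a small FPR range is of interest.

We work without this bound and, for H\"older smoothness $\beta\geq1$, determine the minimax error jointly in $n$ and $\alpha\leq1/2$. The answer is sharp up to constants for restricted TPR and up to $(\log\log n)^4$ for restricted FPR. It shows that the symmetry between the two areas, while valid for their formulas, fails for their attainable accuracy. Our lower bound uses moment matching, and the corresponding estimator uses polynomial approximation, as in Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2016). The closest mathematical results that we know concern the entropy of a density that may vanish. Over H\"older balls, Han, Jiao, Weissman, and Wu (2020) obtained a lower bound of the same form as our additional term. Jiao, Gao, and Han (2018) showed that a nearest neighbor estimator comes within a power of $\log n$ of that bound for smoothness at most two. The censored problem differs in that it involves all the conditional survivor functions up to time $t$, and censoring may occur at the least favorable time for each marker value. We handle this by a stopping argument for the imputation rule and a maximal inequality for ordered families of smooth functions.

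Section 2 gives the estimator and the minimax rates. The example behind the lower bound is constructed in Section 3, and paired biomarkers are treated in Section 4. Section 5 discusses the scope of the results. All proofs are collected in the Appendix.

\section{Estimation and Minimax Rates}

The data are $n$ independent copies of $(X,\delta,Y)$, where $X=T\wedge C$ is the minimum of $T$ and the censoring time $C$, and $\delta=I(T\leq C)$. The survivor function $S_Y$ of the marker is continuous and unknown. Thus $V=S_Y(Y)$ is uniform on $[0,1]$, and small values of $V$ correspond to high marker values. Write
\[
S(u|v)=P(T>u|V=v),\quad G(u|v)=P(C>u|V=v),\quad \sigma(v)=S(t|v),
\]
and $p=P(T>t)$. For fixed $t>0$, $\beta\geq1$, $0<g<1$, and $M$, let $\mathcal P$ consist of the distributions that satisfy the following conditions.
\begin{description}
\item[A1:] $T$ and $C$ are positive and independent given $Y$, and $S(\cdot|v)$ and $G(\cdot|v)$ are continuous on $[0,t]$.
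\item[A2:] $G(t|v)\geq g$ for all $v$, and $1/4\leq p\leq3/4$.
\item[A3:] For each $u\leq t$, the derivatives of $S(u|\cdot)$ up to order $d_0=\lceil\beta\rceil-1$ are bounded by $M$, and those of order $d_0$ are H\"older continuous with exponent $\beta-d_0$ and constant $M$.
\end{description}
Let $\mathcal P_0$ be the subclass in which $C$ is independent of $(T,Y)$. Throughout, $0<\alpha\leq1/2$, $M$ exceeds a constant depending on $\beta$, and $n$ exceeds a constant depending on $(\beta,g,M)$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $(\beta,g,M)$, so that $\alpha$ may vary freely with $n$.

\subsection{Estimation}

Let $\theta_\alpha$ be the area under the ROC curve over $FPR\leq\alpha$, and put $A(v)=\int_0^v\sigma$. The curve is traced by $(A(v)/p,\{v-A(v)\}/(1-p))$. Hence $p(1-p)\theta_\alpha=\int_0^{\alpha p}\{A^{-1}(x)-x\}dx$, and Fubini's theorem gives
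\begin{equation}
\theta_\alpha=\Theta_\alpha(A)=\frac{\int_0^1(\alpha p-A(v))_+dv-\alpha^2p^2/2}{p(1-p)},\qquad p=A(1).\label{theta}
\end{equation}
The restricted TPR version is $\bar\theta_\alpha=\int_{1-\alpha}^1(1-FPR)\,dTPR$. It is given by the same formula with $1-\sigma(1-v)$ in place of $\sigma(v)$. Both areas lie in $[0,\alpha]$.

If $\sigma\geq c$ everywhere, then \eqref{theta} yields $\theta_\alpha\leq3\alpha^2/(2c)$. The rescaled pAUC $\theta_\alpha/\alpha$ can therefore stay away from zero only if $\inf_v\sigma(v)$ is of order $\alpha$ or less. This is why A2 bounds $G$ from below but leaves $\sigma$ free.

Given an estimator $\widehat A$, let $\widehat p$ be $\widehat A(1)$ truncated to $[1/4,3/4]$. We estimate $\theta_\alpha$ by
\begin{equation}
\widehat\theta_\alpha=\frac{n^{-1}\sum_{i=1}^n(\alpha\widehat p-\widehat A(V_i))_+-\alpha^2\widehat p^{\,2}/2}{\widehat p(1-\widehat p)},\label{est}
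\end{equation}
truncated to $[0,\alpha]$. To obtain $\widehat A$, label the subjects so that $V_1<\cdots<V_n$. A control status $D_i$ is assigned to subject $i$ by setting $U=0$ and scanning $j=i,i+1,\ldots,n$ as follows.
\begin{enumerate}
\item If $X_j\leq U$, go on to the next subject.
\item If $U<X_j\leq t$ and $\delta_j=0$, replace $U$ by $X_j$ and go on.
\item If $U<X_j\leq t$ and $\delta_j=1$, stop with $D_i=0$.
\item If $X_j>t$, stop with $D_i=1$.
\end{enumerate}
We put $D_i=0$ if the list is exhausted. A subject whose status is observed keeps it, and a censored subject continues with the follow-up of the next subject still at risk. The rule is a one-donor version of the marker-based redistribution of Malani (1995) and of the risk set imputation of Hsu, Taylor, Murray, and Commenges (2006). Nearest neighbor imputation was used for ROC curves under verification bias by Adimari and Chiogna (2015).

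With $\widehat A(v)=n^{-1}\sum_iD_iI(V_i\leq v)$, the estimator \eqref{est} depends on the markers only through their order. It has no bandwidth and does not use $\beta$, $g$, or $M$. The estimator $\widehat{\bar\theta}_\alpha$ is obtained by scanning in the opposite order and using $1-D_i$ in place of $D_i$. In the Appendix we prove that, for every $\beta\geq1$,
\begin{align}
\sup_{\mathcal P}E|\widehat\theta_\alpha-\theta_\alpha|&\lesssim\alpha\wedge\big(\sqrt{\alpha/n}+n^{-\beta/(\beta+1)}\big),\label{upF}\\
\sup_{\mathcal P}E|\widehat{\bar\theta}_\alpha-\bar\theta_\alpha|&\lesssim\alpha\wedge\sqrt{\alpha/n}.\label{upT}
\end{align}

\subsection{Minimax Rates for the Time-Dependent pAUC}

For a parameter $\theta$ and a class $\mathcal Q$, let $\mathcal R_n(\theta,\mathcal Q)=\inf_{\widetilde\theta}\sup_{\mathcal Q}E|\widetilde\theta-\theta|$, where the infimum is over all estimators. Define
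\[
\zeta_{n,d}=\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+d)}\frac1{(\log n)^2}.
\]
Our main result is that, for the class $\mathcal P$ defined by A1--A3,
\begin{equation}
\alpha\wedge\big(\sqrt{\alpha/n}+\zeta_{n,1}\big)\lesssim\mathcal R_n(\theta_\alpha,\mathcal P)\lesssim\alpha\wedge\big(\sqrt{\alpha/n}+\zeta_{n,1}(\log\log n)^4\big),\label{main}
\end{equation}
whereas
\begin{equation}
\mathcal R_n(\bar\theta_\alpha,\mathcal P)\asymp\mathcal R_n(\theta_\alpha,\mathcal P_0)\asymp\alpha\wedge\sqrt{\alpha/n}.\label{easy}
\end{equation}
The lower bounds in \eqref{easy} already hold without censoring. The additional term in \eqref{main} thus disappears if either the TPR is restricted instead of the FPR or censoring is totally independent. The upper bound in \eqref{main} is attained by a refinement of the imputation estimator that uses $(\beta,g,M)$.

By \eqref{easy}, $\bar\theta_\alpha/\alpha$ has a uniformly consistent estimator exactly when $n\alpha\to\infty$. By \eqref{main}, the corresponding threshold for $\theta_\alpha/\alpha$ is $n=\alpha^{-1-1/\beta}$, up to logarithms. For $\beta>1$, the complete data error $\sqrt{\alpha/n}$ is recovered from $n=\alpha^{-(\beta+1)/(\beta-1)}$ onward, again up to logarithms. For two bounded derivatives, these three sample sizes are $\alpha^{-1}$, $\alpha^{-3/2}$, and $\alpha^{-3}$. The lower bound applies in particular to the estimator of Hung and Chiang (2011) with any rule for choosing its bandwidth.

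\section{A Least Favorable Example}

The outcome of a censored subject must be learned from similar subjects who are still at risk. On a rank interval of length $h$, A3 allows a survivor function of size $h^\beta$ to be unrelated to its values elsewhere. Such an interval holds about $nh^{\beta+1}$ subjects at risk, and this number is bounded when $h^\beta=n^{-\beta/(\beta+1)}$. For a good marker these intervals can fill a fixed fraction of the low FPR end. At the high TPR end most subjects survive, and the risk sets remain full.

We give the construction for $d=1$ or $2$ markers. Let $Z$ be uniform on $[0,1]^d$ and let the markers be $1-Z_1,\ldots,1-Z_d$. Fix a smooth $\sigma_*:[0,1]\to[0,1]$ that vanishes on $[0,1/4]$ and has integral $1/2$. Fix also a smooth nonzero $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Put $L=\lceil\log n\rceil$, $g_0=1/g-1$, and
\[
h=\frac1{8\lceil(n/L)^{1/(\beta+d)}\rceil},\qquad\eta=\frac1{16L^2},\qquad a=c_0\min\{h^\beta,\alpha/\eta\},
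\]
where $c_0>0$ is a small constant. Divide the slab $\{z_1\leq1/4\}$ into cubes of side $h$, and let $\psi_k$ be $\psi$ translated and scaled in its argument to the $k$th cube.

Given $Z=z$, the failure time is uniform on $(0,t/3)$ with probability $1-\sigma_0(z)$, uniform on $(2t/3,t)$ with probability $\sigma_0(z)-\sigma(z)$, and equal to $2t$ otherwise. Independently, $C=3t$ with probability $G(t|z)$, and $C$ is uniform on $(t/3,2t/3)$ otherwise. Outside the slab take $\sigma_0=\sigma=\sigma_*(z_1)$ and $G(t|z)=1$. On the $k$th cube, for a parameter $x_k\in[\eta,1]$, take
\begin{equation}
\sigma_0=a\psi_k(x_k+g_0\eta),\quad\sigma=a\psi_k\eta\Big(1+\frac{g_0\eta}{x_k}\Big),\quad G(t|z)=\frac{x_k}{x_k+g_0\eta}.\label{example}
\end{equation}
Then $\sigma\leq\sigma_0$ and $G(t|z)\geq g$. Each $S(u|\cdot)$ is a convex combination of $1$, $\sigma_0$, and $\sigma$, so that A1--A3 hold for small $c_0$.

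On the $k$th cube, a subject is censored, is observed as a control, or is observed to fail in $(2t/3,t)$ with the respective probabilities
\begin{equation}
a\psi_kg_0\eta,\qquad a\psi_k\eta,\qquad a\psi_k(x_k-\eta).\label{observed}
\end{equation}
The law of an observation is thus affine in $x_k$, whereas the pAUC depends on $1/x_k$. We show in the Appendix that the data cannot distinguish two distributions of the $x_k$'s that have $L$ equal moments, and that an error of order $a\eta\asymp\alpha\wedge\zeta_{n,d}$ follows. By \eqref{observed}, the observable functions $P(X>u,\delta=j|Z=z)$, $j=0,1$, satisfy the bounds of A3 as well. Imposing smoothness on them, or knowing the marker distribution, does not remove the lower bound.

\section{Comparison of Paired Biomarkers}

Suppose that two markers $(Y^{(1)},Y^{(2)})$ are measured on each subject and have a density between $1/M$ and $M$ on $[0,1]^2$. Let $\mathcal P_2$ be defined by A1--A3 with conditioning on the pair, the H\"older condition being imposed on the square. The parameter of interest is the difference $\gamma_\alpha=\theta^{(1)}_\alpha-\theta^{(2)}_\alpha$ of the two restricted FPR areas. This is the design left open by Hung and Chiang (2011), in which censoring need not be independent of $T$ given either marker alone.

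The imputation rule requires only an ordering of the subjects. We order them along the Hilbert space-filling curve (see Sagan (1994)) and impute the statuses once. We then compute \eqref{est} for each marker and take the difference $\widehat\gamma_\alpha$. For $1\leq\beta\leq2$, it is shown in the Appendix that
\begin{equation}
\alpha\wedge\zeta_{n,2}\lesssim\mathcal R_n(\gamma_\alpha,\mathcal P_2)\leq\sup_{\mathcal P_2}E|\widehat\gamma_\alpha-\gamma_\alpha|\lesssim\alpha\wedge n^{-\beta/(\beta+2)}.\label{paired}
\end{equation}
For fixed $\alpha$, the rate $n^{-1/2}$ is therefore attained without a bandwidth when $\beta=2$. No estimator attains it uniformly over $\mathcal P_2$ when $1\leq\beta<2$.

\section{Discussion}

Under A1--A3, the difficulty of a narrow FPR range cannot be removed by a better estimator. Its source is the small size of the risk sets among subjects with high marker values, which is a consequence of good classification and occurs however close $g$ is to one. A bandwidth, on the other hand, is not needed to reach the optimal powers of $n$ and $\alpha$.

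Our results concern the worst case at a single time point. They do not contradict limit theorems for a fixed distribution and a fixed $\alpha$. The censoring probability in \eqref{example} changes rapidly with the marker, and the lower bound is not claimed for classes in which $G$ itself is uniformly smooth. A factor $(\log\log n)^4$ remains between the two sides of \eqref{main}, and a power of $\log n$ between those of \eqref{paired}. We have not derived a limit distribution for the imputation estimator, which would be the next step toward confidence bands for narrow ranges.

\medskip
\begin{center}{\large APPENDIX}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

The Lebesgue measure of a set $B$ is written $|B|$. We use two classical inequalities for a polynomial $P$ of degree at most $k$ on an interval $Q$ (see Borwein and Erd\'elyi (1995)). Markov's inequality is $\sup_Q|P'|\leq2k^2|Q|^{-1}\sup_Q|P|$. Remez's inequality implies, for $P\neq0$, that the subset of $Q$ on which $|P|\leq\epsilon\sup_Q|P|$ has measure at most $4\epsilon^{1/k}|Q|$. In all upper bounds, the minimum with $\alpha$ comes from the truncation of \eqref{est}.

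\medskip\noindent\textbf{Reduction to the Estimation of $A(v)$:}\medskip

Let $\widehat A$ be nonnegative and nondecreasing, and choose $v_\alpha$ with $A(v_\alpha)=\alpha p$. The function $(\alpha\widehat p-\widehat A)_+$ is monotone with values in $[0,\alpha]$. Replacing its average in \eqref{est} by its integral costs at most $\alpha$ times the Kolmogorov distance of the $V_i$'s from uniformity, whose mean is $O(n^{-1/2})$. Replacing $\widehat p$ by $p$ costs $O(\alpha|\widehat A(1)-p|)$. For $v>v_\alpha$, we have $(\alpha p-A(v))_+=0$ and $(\alpha p-\widehat A(v))_+\leq|\widehat A(v_\alpha)-A(v_\alpha)|$. Therefore
\begin{equation}
E|\widehat\theta_\alpha-\theta_\alpha|\lesssim\frac{\alpha}{\sqrt n}+\alpha E|\widehat A(1)-p|+\sup_{v\leq v_\alpha}E|\widehat A(v)-A(v)|.\label{reduce}
\end{equation}

\medskip\noindent\textbf{Error of the Imputed Statuses:}\medskip

This part uses only A1 and A2. Let $0<s<1$ and $\tau\in\{1/2,1\}$, and let $\kappa$ be a measurable function such that
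\begin{equation}
1\wedge\frac{|S(u|v')-S(u|v)|}{S(u|v)+s}\leq\{\kappa(v)|v'-v|\}^\tau\quad\text{for all }v,v'\text{ and }u\leq t.\label{kappa}
\end{equation}
For a Borel set $B\subset[0,1]$, define
\[
\omega(v)=1\wedge\frac{\kappa(v)+(1-v)^{-1}}n,\qquad b(B)=\frac1n+\int_B\{\omega+\sigma^{1-\tau}\omega^\tau+sI(\sigma<s)\}.
\]
We prove that
\begin{equation}
E\Big|\frac1n\sum_{V_i\in B}D_i-\int_B\sigma\Big|\lesssim\Big(\frac1n\int_B\sigma\Big)^{1/2}+b(B),\label{scan}
\end{equation}
and that \eqref{scan} also holds for $(1-D_i,1-\sigma)$ in place of $(D_i,\sigma)$, with $b(B)$ unchanged.

Condition on the markers, so that the subjects are independent, and write $S_j=S(\cdot|V_j)$ and $\sigma_j=S_j(t)$. Let $r_i$ be the largest integer $r\in[1,n+1-i]$ for which
\[
|S_j(u)-S_i(u)|\leq\frac g{12}\Big(\frac{j-i}r\Big)^\tau\{S_i(u)+s\}\quad\text{for }i\leq j<i+r,\ u\leq t.
\]
Let $J_i$ be the index at which the scan for $i$ stops, with $J_i=n+1$ if the list is exhausted. Put
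\[
\pi_{ij}=P(J_i\geq j),\qquad D_i'=D_iI(J_i<i+r_i),\qquad e_i=r_i^{-1}+\sigma_i^{1-\tau}r_i^{-\tau}.
\]

We first bound the bias when $\sigma_i\geq s$. Sums over $j$ run over $i\leq j<i+r_i$. For such $j$, the ratio $\rho_j=S_j/S_i$ satisfies $|\rho_j-1|\leq\epsilon_j$, where $\epsilon_j=(g/6)\{(j-i)/r_i\}^\tau$. Let $U_j$ be the value of $U$ just before subject $j$ is examined, and let $W_j=I(J_i\geq j)/S_i(U_j)$, so that $W_i=1$. On $\{J_i\geq j\}$, given the earlier subjects and $C_j$,
\begin{align}
E(W_{j+1}-W_j|\,\cdot\,)&=I(U_j<C_j\leq t)\{\rho_j(C_j)-\rho_j(U_j)\}-I(C_j>t)\rho_j(U_j),\label{drift}\\
P(J_i=j,D_i=1|\,\cdot\,)&=\sigma_iI(C_j>t)\rho_j(t).\label{hit}
\end{align}
Averaged over $C_j$, the right side of \eqref{drift} is at most $g/3-g(1-g/6)\leq-g/2$. Since $W_{i+r_i}\geq0$ and $\pi_{ij}$ decreases in $j$,
\begin{equation}
\sum_j\pi_{ij}\leq\frac2g,\qquad E(D_i-D_i')\leq\pi_{i,i+r_i}\leq\frac2{gr_i}.\label{length}
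\end{equation}
By \eqref{hit}, $P(J_i=j)\geq g\sigma_i\pi_{ij}/2$. Consequently
\[
\sigma_i\sum_j(j-i)\pi_{ij}\lesssim\sum_j(j-i)P(J_i=j)\leq\sum_j\pi_{ij}\lesssim1,
\]
and H\"older's inequality gives $\sigma_i\sum_j\pi_{ij}\epsilon_j\lesssim\sigma_i^{1-\tau}r_i^{-\tau}$. Now add \eqref{hit} to $\sigma_i$ times \eqref{drift}, take expectations, and sum over $j$. As $\sigma_iW_{i+r_i}\leq I(J_i\geq i+r_i)$, we obtain
\begin{equation}
|ED_i'-\sigma_i|\leq\pi_{i,i+r_i}+2\sigma_i\sum_j\pi_{ij}\epsilon_j\lesssim e_i.\label{bias}
\end{equation}

If $\sigma_i<s$, choose $t'<t$ with $S_i(t')=s$. A scan that ends with $D_i=1$ also does so when $t$ is replaced by $t'$. Applying \eqref{length} and \eqref{bias} at $t'$, with the same $r_i$, gives $ED_i\lesssim s+r_i^{-1}$. Hence $E|D_i-\sigma_i|\lesssim s+e_i$ for these subjects.

For the variance, consider only the indices with $V_i\in B$ and $\sigma_i\geq s$, and let $i<k$. The variable $D_k'$ is independent of the subjects before $k$. Those subjects determine the event $\{J_i\geq k\}$, and they determine $D_i'$ unless $J_i\geq k$ and $k<i+r_i$. Since $E(D_k'-ED_k')_+=\mathrm{Var}(D_k')$, it follows that
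\[
\mathrm{Cov}(D_i',D_k')\leq I(k<i+r_i)\pi_{ik}\mathrm{Var}(D_k').
\]
This is also true for $k=i$. By \eqref{hit} and \eqref{length}, $\mathrm{Var}(D_k')\leq ED_k'\lesssim\sigma_k\lesssim\sigma_i$ for $i\leq k<i+r_i$. Thus $\mathrm{Var}(\sum D_i')\lesssim\sum\sigma_i$.

We also have $\mathrm{Var}(\sum D_i')\lesssim\sum(1-\sigma_i+e_i)$. Indeed, when $\sigma_i<1/2$, the sum of the covariance bounds over $k$ is at most $2/g\lesssim1-\sigma_i$. When $\sigma_i\geq1/2$, \eqref{hit} gives $\pi_{ik}\leq(1-g/4)^{k-i}$ for $k<i+r_i$. We then sum over $i$ first and use $\mathrm{Var}(D_k')\leq1-ED_k'\lesssim1-\sigma_k+e_k$.

These bounds and $\sqrt x\leq1+x$ show that, given the markers and with all sums over $V_i\in B$,
\begin{equation}
E\Big|\sum(D_i-\sigma_i)\Big|\lesssim\Big\{\sum\sigma_i\wedge\sum(1-\sigma_i)\Big\}^{1/2}+1+\sum\{e_i+sI(\sigma_i<s)\}.\label{cond}
\end{equation}

It remains to average over the markers. Put $\Delta_i=\max_{j>i}(V_j-V_i)/(j-i)$ and $\Delta_n=0$. By \eqref{kappa},
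\[
r_i^{-1}\lesssim1\wedge\{\kappa(V_i)\Delta_i+(n+1-i)^{-1}\}.
\]
Fix one subject of the unordered sample, condition on its value $V=v$, and let $i$ be its rank. Then $n-i$ is binomial with parameters $n-1$ and $1-v$, so that $E(n+1-i)^{-1}\leq\{n(1-v)\}^{-1}$. If $n\Delta_i>x\geq4$, some interval $(v,v+lx/n]\subset[0,1]$, $l\geq1$, contains fewer than $l$ of the other points. By Chernoff's bound this has probability at most $\sum_{l\geq1}e^{-lx/16}$, and so $E\Delta_i\lesssim1/n$. Hence $Er_i^{-1}\lesssim\omega(v)$, and $Er_i^{-\tau}\lesssim\omega(v)^\tau$ by Jensen's inequality. Finally, $n^{-1}\sum_{V_i\in B}\sigma_i$ has mean $\int_B\sigma$ and variance at most $n^{-1}\int_B\sigma$, and likewise for $1-\sigma$. Both versions of \eqref{scan} follow from \eqref{cond}.

\medskip\noindent\textbf{A Maximal Inequality for the Conditional Survivor Functions:}\medskip

Let $\kappa_s$ be the smallest function that satisfies \eqref{kappa} with $\tau=1$. It is nonincreasing in $s$. We show that, under A3, there is $\nu>1$ depending only on $\beta$ such that
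\begin{equation}
|\{\kappa_s>xs^{-1/\beta}\}|\lesssim x^{-\nu}\ \text{ for }x>0,\quad\text{and hence}\quad\int_0^1\kappa_s\lesssim s^{-1/\beta}.\label{maximal}
\end{equation}
For a single function, a weak-type bound on the derivative of its $\beta$th root is due to Ghisi and Gobbino (2013). Here $\kappa_s$ contains a supremum over $u$, which we control through the ordering of the functions $f_u=S(u|\cdot)+s$.

For $\beta=1$ we have $\kappa_s\leq M/s$, and $\nu=2$ will do. Let $\beta>1$ and $r>0$. If $\kappa_s(v)>1/r$, the mean value theorem shows that, for some $y\in\{s,2s,4s,\ldots\}$, the point $v$ belongs to
\[
E_y=\{v:\ f_u(v)\leq2y\text{ and }|f_u'(v')|\geq y/r\text{ for some }u\leq t,\ |v'-v|\leq r\}.
\]
This set is empty unless $y/r\leq M$, which we now assume. Put $\lambda=(2d_0)^{-2\beta}$ and $H_0=c_2(y/r)^{1/(\beta-1)}$, where $c_2$ is small enough that $H_0\leq1/3$. We claim that, for a large $c_1\geq1$ and a small $c_2$, the following holds whenever $c_1r\leq H\leq H_0$: if $Q$ is an interval with $|Q|\leq H$, then $E_y\cap Q$ is covered by $d_0$ intervals of length at most $\lambda H$.

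Choose a closed interval $Q^+\subset[0,1]$ of length $3H$ that contains all points of $[0,1]$ within $r$ of $Q$. If $E_y\cap Q$ is not empty, let $f$ be the infimum of those $f_u$ for which $\sup_{Q^+}|f_u'|\geq y/r$. Because the family is ordered, $f$ is the limit of a decreasing sequence of these functions. By the Arzel\`a-Ascoli theorem, $f-s$ satisfies the bounds in A3 and $\sup_{Q^+}|f'|\geq y/r$. Moreover, $0\leq f\leq2y$ on the whole of $E_y\cap Q$.

A Taylor polynomial $P$ of $f$ of degree $d_0$ satisfies $|f-P|\lesssim H^\beta$ and $|f'-P'|\lesssim H^{\beta-1}\leq c_2^{\beta-1}y/r$ on $Q^+$. For small $c_2$ this gives $\sup_{Q^+}|P'|\geq y/(2r)$, and Markov's inequality gives $\sup_{Q^+}|P|\gtrsim yH/r$. On $E_y\cap Q$, therefore,
\[
|P|\lesssim y+H^\beta\lesssim(c_1^{-1}+c_2^{\beta-1})\sup_{Q^+}|P|.
\]
The corresponding sublevel set of $|P|$ consists of at most $d_0$ intervals. By Remez's inequality its measure in $Q^+$ is at most $\lambda H$ for suitable $c_1$ and $c_2$. This proves the claim.

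Cover $[0,1]$ by at most $2/H_0$ intervals of length $H_0$, and apply the claim $j$ times, where $j\geq0$ is the least integer with $\lambda^jH_0<c_1r$. Since $d_0\leq\lambda^{-1/(2\beta)}$,
\[
|E_y|\leq2(d_0\lambda)^j\leq2(c_1r/H_0)^{1-1/(2\beta)}\lesssim(ry^{-1/\beta})^\nu,\qquad\nu=\frac{2\beta-1}{2\beta-2}.
\]
Summing over $y$ and taking $r=s^{1/\beta}/x$ proves \eqref{maximal}.

\medskip\noindent\textbf{Upper Bounds in \eqref{upF}, \eqref{upT}, \eqref{easy}, and \eqref{paired}:}\medskip

Take $\tau=1$, $s=n^{-\beta/(\beta+1)}$, and $\kappa=\kappa_s$. By \eqref{maximal}, $b([0,1])\lesssim s+(s^{-1/\beta}+\log n)/n\lesssim s$. Thus $E|\widehat A(v)-A(v)|\lesssim\sqrt{A(v)/n}+s$, and \eqref{reduce} gives \eqref{upF}. In particular, $E|\widehat A(1)-p|\lesssim n^{-1/2}$.

For \eqref{upT}, reverse the rank scale, which preserves A1--A3. Apply \eqref{reduce} and \eqref{scan} to $1-\sigma$, so that $v_\alpha$ is now defined by $\int_0^{v_\alpha}(1-\sigma)=\alpha(1-p)$. Then $1-v_\alpha\geq(1-\alpha)(1-p)\geq1/8$, and the subset of $[0,v_\alpha]$ on which $\sigma<1/2$ has measure at most $2\alpha$. With $\tau=1$, $s=n^{-1/2}$, and $\kappa=M/(\sigma+s)$, we get $b([0,v_\alpha])\lesssim1/n+\alpha/\sqrt n$. The error at $v=1$ is $O(n^{-1/2})$ by the preceding paragraph. The risk is therefore $O(\sqrt{\alpha/n}+1/n)$ and at most $\alpha$, which proves \eqref{upT}.

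In $\mathcal P_0$, the $V_i$'s of the subjects with $X_i>t$ form a random sample from the distribution function $A/p$. Its size is binomial with success probability at least $g/4$. Multiply its empirical distribution function, taken as zero for an empty sample, by the imputation estimator $\widehat p$. The product estimates $A(v)$ with mean absolute error $O(\sqrt{A(v)/n})$. Together with \eqref{reduce} and \eqref{upT}, this gives the upper bounds in \eqref{easy}.

For the paired design, the Hilbert curve is a measure preserving map of $[0,1]$ onto $[0,1]^2$, invertible outside null sets and H\"older continuous with exponent $1/2$. Let $V$ be the position of a subject on the curve, transformed by its distribution function. By the density bounds, the marker pair $y$ is a H\"older function of $V$ with exponent $1/2$, and integrals in $v$ are comparable to integrals over the square. Put $s=n^{-\beta/(\beta+2)}\geq n^{-1/2}$ and $\phi=\sigma+s$. With $\Delta(y)$ the distance from $y$ to the boundary, let
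\[
\ell=\max\{\phi,\min(\Delta,\phi^{1/\beta})\}.
\]
For $f=S(u|\cdot)+s$ and $|y'-y|\leq\ell=\ell(y)$, we have $|f(y')-f(y)|\lesssim f(y)|y'-y|/\ell$. If $\ell=\phi$, this follows from Lipschitz continuity. Otherwise $\beta>1$, $\ell\leq\Delta(y)$, and $\ell^\beta\leq f(y)$. A step of length $\ell$ against the gradient then gives $0\leq f(y)-\ell|\nabla f(y)|+O(\ell^\beta)$, so that $|\nabla f(y)|\lesssim f(y)/\ell$, and Taylor's formula gives the assertion.

Hence \eqref{kappa} holds with $\tau=1/2$ and $\kappa\asymp\ell^{-2}$. From $1/\ell\leq\phi^{-1/\beta}+1/\max(\phi,\Delta)$ and $\beta\leq2$, we obtain
\begin{align*}
\int\omega&\lesssim\frac{s^{-2/\beta}+\log n}n+\int\Big(1\wedge\frac1{n\Delta^2}\Big)\lesssim s,\\
\int(\sigma\omega)^{1/2}&\lesssim n^{-1/2}\Big(s^{1/2-1/\beta}+\int\Delta^{-1/2}+1\Big)\lesssim s.
\end{align*}
The right side of \eqref{scan} is thus $O(s)$ for every $B$, including the sets on which one marker exceeds a given threshold. Applying \eqref{reduce} to each marker proves the upper bound in \eqref{paired}.

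\medskip\noindent\textbf{Lower Bounds in \eqref{main}, \eqref{easy}, and \eqref{paired}:}\medskip

We use the notation of Section 3. No polynomial $P$ of degree at most $L$ is within $1/8$ of $\eta/x$ on $[\eta,1]$. Otherwise Markov's inequality would give $|P'|\leq3L^2$, and hence $1/4\leq P(\eta)-P(2\eta)\leq3/16$. By the Hahn-Banach and Riesz theorems, there are probability measures $\mu_0$ and $\mu_1$ on $[\eta,1]$ with the same first $L$ moments and with $\int(\eta/x)\,d(\mu_1-\mu_0)\geq1/4$. Under the prior $\Pi_j$, $j=0,1$, let the $x_k$'s be independent, with law $\mu_j$ on the cubes in $\{z_1\leq1/8\}$ and law $\mu_{1-j}$ on the other cubes.

Let $A_j$ be the mean under $\Pi_j$ of the function $A$ of the first marker. By \eqref{example}, $A_1-A_0$ is nonnegative, vanishes on $[1/4,1]$, and is $\gtrsim a\eta$ on $[1/16,3/16]$. The two functions thus have the same $p\geq1/2$. Both are below $\alpha p$ on $[0,1/4]$, because $\sigma\leq c_0\alpha/g$ on the slab. Formula \eqref{theta} now gives
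\[
\Theta_\alpha(A_0)-\Theta_\alpha(A_1)=\frac{\int_0^1(A_1-A_0)}{p(1-p)}\gtrsim a\eta.
\]
For the second marker, when $d=2$, the two prior means of $A$ coincide. For each marker, the prior standard deviation of $A(v)$ is $O(a\eta h^{d/2})$ uniformly in $v$, and $\Theta_\alpha$ is Lipschitz with respect to $\int|A-A'|+|A(1)-A'(1)|$. Under the two priors, the parameter $\theta_\alpha$, or $\gamma_\alpha$ when $d=2$, is therefore within $o_p(a\eta)$ of two values that differ by $\gtrsim a\eta$. This holds uniformly in $\alpha$.

Given the markers, the data in different cubes are independent under either prior. By \eqref{observed}, the law of subject $i$ in cube $k$ is $P_i+a\psi_k(Z_i)(x_k-\eta)(P''-P')$. Here $P_i$ is its law at $x_k=\eta$, and $P'$ and $P''$ are the laws of an early and a late observed failure. Expand the product of these measures over the $n_k$ subjects in the cube. The terms of degree at most $L$ in $x_k-\eta$ have equal means under $\mu_0$ and $\mu_1$. The two mixtures thus differ in total variation norm by at most $\sum_{j>L}\binom{n_k}j(2a)^j$. Since $E\binom{n_k}j\leq(enh^d/j)^j$ and $anh^d\leq c_0L$, this has mean at most $4^{-L}$ when $2ec_0\leq1/4$.

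There are $O(n)$ cubes, so the two mixture laws of the whole sample are at distance $O(n4^{-L})\to0$. For any estimator, consider the test that selects the nearer of the two values above. Its error probabilities sum to at least $1-o(1)$. The maximal risk of the estimator is therefore $\gtrsim a\eta\asymp\alpha\wedge\zeta_{n,d}$.

For the remaining term, take $d=1$, $h=1/8$, $C=3t$, and the two distributions given by
\[
\sigma_0=\sigma=\sigma_*+c_0\alpha\{(1\pm\epsilon)\psi_1+(1\mp\epsilon)\psi_2\},\qquad\epsilon=\min\{1/2,(n\alpha)^{-1/2}\}.
\]
By the same calculation, their values of $\theta_\alpha$ differ by $\gtrsim\alpha\epsilon$. The Kullback-Leibler divergence between the samples is $O(n\alpha\epsilon^2)=O(1)$. The two-point method (Tsybakov (2009), Theorem 2.2) gives the lower bound $\alpha\wedge\sqrt{\alpha/n}$. Replacing $\sigma(v)$ by $1-\sigma(1-v)$ gives it for $\bar\theta_\alpha$. All the stated lower bounds follow.

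\medskip\noindent\textbf{Upper Bound in \eqref{main}:}\medskip

We keep the imputation rule where the risk sets are large and estimate a polynomial approximation elsewhere. Let $k_0\geq4$ be an integer with $k_0\min(1/\beta,\nu-1)\geq2$. With $L=\lceil\log n\rceil$ and a small constant $c_3\in(0,1)$, put
\[
h=\Big(\frac Ln\Big)^{1/(\beta+1)},\quad K=L^{k_0},\quad w=\frac h{K^2},\quad s_0=\frac{h^\beta}{L^2},\quad m=\Big\lfloor\frac{c_3L}{(\log L)^2}\Big\rfloor.
\]
Then $w^\beta\leq s_0\leq h^\beta/m^2\asymp\zeta_{n,1}(\log\log n)^4$. Split the sample at random into three nearly equal parts.

\emph{An envelope for the risk sets.} Use the order statistics of the first part to divide $[0,1]$ into cells $Q$, each containing between $nw$ and $3nw$ of its subjects. Membership of a cell can be read from $Y$. For an interval $\mathcal I$, let $N(u,\mathcal I)$ count the subjects of this part with $X>u$ and $V\in\mathcal I$. These events form a Vapnik-Chervonenkis class. The relative deviation inequalities (Boucheron, Bousquet, and Lugosi (2005), Theorem 5.1) give, with probability at least $1-1/n$,
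\[
N(u,\mathcal I)+L\asymp nP(X>u,V\in\mathcal I)+L\quad\text{for all }u\text{ and }\mathcal I.
\]
The exceptional event adds at most $\alpha/n$ to the risk. We condition on a first part outside it, so that $|Q|\asymp w$. Define
\[
\bar R_Q(u)=c_4w\Big\{h^\beta+\min_{\mathcal I}\frac{N(u,\mathcal I)+L}{N(0,\mathcal I)}\Big\},
\]
where $\mathcal I\supset Q$ runs over the unions of at most $K^2$ consecutive cells. By A2, the ratio is of order $|\mathcal I|^{-1}\{\int_{\mathcal I}S(u|\cdot)+h^{\beta+1}\}$ for $u\leq t$. Taylor's formula and the equivalence of norms on polynomials of degree $d_0$ give, for any interval,
\begin{equation}
\sup_{\mathcal I}S(u|\cdot)\lesssim|\mathcal I|^{-1}\int_{\mathcal I}S(u|\cdot)+|\mathcal I|^\beta.\label{supavg}
\end{equation}
Hence $\int_QS(u|\cdot)\leq\bar R_Q(u)$ for a large constant $c_4$.

Conversely, let $v\in Q$ satisfy $\kappa_{h^\beta}(v)|Q|<1$. Choose $\mathcal I$ with $h\wedge\kappa_{h^\beta}(v)^{-1}\lesssim|\mathcal I|<\kappa_{h^\beta}(v)^{-1}$. On this interval $S(u|\cdot)\leq2S(u|v)+h^\beta$, and so, for a constant $c_5$,
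\begin{equation}
\bar R_Q(u)\leq c_5w\{S(u|v)+\xi(v)\},\qquad\xi=h^\beta(1+h\kappa_{h^\beta}).\label{tight}
\end{equation}
By \eqref{maximal}, $\int_0^1\xi\lesssim h^\beta$. Call a cell high if $\bar R_Q(t)>3c_5Kwh^\beta$, and low otherwise. Let $B_+$ and $B_-$ be the unions of the high and low cells.

\emph{High cells.} By \eqref{tight}, $\sigma\geq Kh^\beta$ on $B_+$ outside the set $\{h\kappa_{h^\beta}>K\}$, whose measure is $O(K^{-\nu})$. Run the imputation rule on the second part of the sample, and let $\widehat A_+(v)$ be the average of $D_iI(V_i\in B_+\cap[0,v])$ over that part. With $\tau=1$, $s=Kh^\beta$, and $\kappa=\kappa_s$, the choice of $k_0$ gives
\[
b(B_+)\lesssim(L+s^{-1/\beta})/n+sK^{-\nu}\lesssim s_0.
\]
By \eqref{scan}, the nonnegative nondecreasing function $\widetilde A(v)=\widehat A_+(v)+\int_{B_-\cap[0,v]}\sigma$ satisfies
\begin{equation}
E|\widetilde A(v)-A(v)|\lesssim\sqrt{A(v)/n}+s_0.\label{high}
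\end{equation}

\emph{Approximation on low cells.} For a low cell, $\int_Q\sigma\leq\bar R_Q(t)\lesssim Kwh^\beta$. Put
\[
R_Q(u)=P(X>u,V\in Q),\qquad H_Q(u)=P(X\leq u,\delta=0,V\in Q),
\]
and $G_Q(u)=P(C>u|V\in Q)$. Define a polynomial $q$ of degree less than $(k_0+1)m$ by
\[
1-xq(x)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^{2k_0+2},\qquad x=\sin^2\varphi.
\]
On $[0,1]$ we have $0\leq1-xq(x)\leq1\wedge(m^2x)^{-k_0-1}$. Markov's inequality then gives $0\leq q(x)\lesssim m^2\wedge x^{-1}$, and the absolute values of the coefficients of $q$ sum to at most $e^{O(m)}$. Let
\[
\Lambda_Q=\int_0^tq\Big(\frac{R_Q}{\bar R_Q}\Big)\frac{dH_Q}{\bar R_Q},\qquad\Phi_Q=R_Q(t)\sum_{0\leq l\leq\log L}\frac{\Lambda_Q^l}{l!}.
\]
By \eqref{supavg}, $dH_Q\lesssim(R_Q+ws_0)|dG_Q|$, whereas $q(R_Q/\bar R_Q)/\bar R_Q\lesssim(R_Q+ws_0)^{-1}$. Thus $0\leq\Lambda_Q\lesssim1$, and likewise $\int_0^tdH_Q/\bar R_Q\lesssim1$. The remainder of the exponential series is then smaller than any fixed power of $1/L$, so that $|\Phi_Q-R_Q(t)e^{\Lambda_Q}|\lesssim ws_0$.

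We claim that, for every $v\in Q$ and with $\epsilon=\kappa_{s_0}(v)|Q|$,
\begin{equation}
\Big|R_Q(t)e^{\Lambda_Q}-\int_Q\sigma\Big|\lesssim w\{Kh^\beta\epsilon+\xi(v)/m^2\}.\label{low}
\end{equation}
Both terms on the left are $O(\int_Q\sigma)$. This proves the claim if $\epsilon>1/4$. It also does so if $\epsilon\leq1/4$ and $\sigma(v)<s_0$, since then $\sigma\leq2s_0$ on $Q$. In the remaining case, $|S(u|v')/S(u|v)-1|\leq2\epsilon$ for all $v'\in Q$ and $u\leq t$. Hence $R_Q(u)\asymp wS(u|v)$, and
\[
\int_0^t\frac{dH_Q}{R_Q}=-\log G_Q(t)+O(\epsilon),\qquad R_Q(t)\exp\Big(\int_0^t\frac{dH_Q}{R_Q}\Big)=\{1+O(\epsilon)\}\int_Q\sigma.
\]
As $\kappa_{h^\beta}\leq\kappa_{s_0}$, \eqref{tight} applies and gives $\bar R_Q/R_Q\lesssim1+\xi(v)/\sigma(v)$. The bound on $1-xq(x)$ now yields
\[
0\leq\int_0^t\frac{dH_Q}{R_Q}-\Lambda_Q\lesssim m^{-2k_0-2}+\frac{\xi(v)}{m^2\sigma(v)}.
\]
Multiply by $R_Q(t)\asymp w\sigma(v)$, and use $\sigma(v)\lesssim Kh^\beta$ and $K\leq m^{2k_0}$. This proves \eqref{low}. Averaging it over $v\in Q$, summing over the low cells, and using \eqref{maximal}, we obtain
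\begin{equation}
\sum_{Q\subset B_-}\Big|\Phi_Q-\int_Q\sigma\Big|\lesssim Kh^\beta ws_0^{-1/\beta}+h^\beta/m^2\lesssim h^\beta/m^2.\label{lowsum}
\end{equation}

\emph{Estimation on low cells.} The quantity $\Phi_Q/\bar R_Q(t)$ is a linear combination of products of the form
\[
\frac{R_Q(t)}{\bar R_Q(t)}\prod_{i=1}^l\int_0^t\Big(\frac{R_Q}{\bar R_Q}\Big)^{j_i}\frac{dH_Q}{\bar R_Q}.
\]
Each has at most $N_0=1+\lceil(k_0+1)m\log L\rceil$ factors $R_Q$ or $H_Q$, and the absolute values of the coefficients sum to at most $e^{O(N_0)}$. From the third part of the sample, take $N_0$ disjoint groups with independent Poisson sizes of mean $n'=n/(6N_0)$. The groups exhaust this part with exponentially small probability, in which case we report zero. We may therefore argue as though further observations were available.

In each product, replace the $j$th factor $R_Q$ or $H_Q$ by the corresponding count in the $j$th group divided by $n'$. The resulting estimators $\widehat\Phi_Q$ are unbiased, and they are independent across cells. Since $n'\bar R_Q\gtrsim L/(N_0K^2)\gtrsim K^{-2}$, the Poisson variance formula shows that the estimates of $R_Q(u)/\bar R_Q(u)$ and of $\int_0^tdH_Q/\bar R_Q$ have $L_2$ norm $O(K)$. Independence of the groups and Minkowski's inequality give
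\[
(E\widehat\Phi_Q^2)^{1/2}\leq\bar R_Q(t)K^{O(N_0)}\lesssim Kwh^\beta n^{O(c_3)},
\]
where the constant in the last exponent does not depend on $c_3$. There are $O(1/w)$ cells. By Doob's inequality, the largest absolute partial sum of the $\widehat\Phi_Q-\Phi_Q$ has mean $O(Kh^\beta w^{1/2}n^{O(c_3)})$. As $w\leq n^{-1/(\beta+1)}$, this is $O(s_0)$ for small $c_3$.

Finally, let $\widehat A(v)=\widehat A_+(v)+\sum_{Q\subset B_-\cap[0,v]}\widehat\Phi_Q$. A low cell that is only partly contained in $[0,v]$ contributes $O(Kwh^\beta)=O(s_0)$ to $\widetilde A(v)$. With \eqref{lowsum}, this gives $E\sup_v|\widehat A(v)-\widetilde A(v)|\lesssim h^\beta/m^2$. Using $\widehat A$ instead of $\widetilde A$ in \eqref{est} changes its value by $O(\sup_v|\widehat A(v)-\widetilde A(v)|)$. Applying \eqref{reduce} and \eqref{high} to $\widetilde A$ therefore bounds the risk by $O(\sqrt{\alpha/n}+h^\beta/m^2)$, which completes the proof of \eqref{main}.

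\medskip
\begin{center}{\large REFERENCES}\end{center}

\begin{description}
\item[] Adimari, G. and Chiogna, M. (2015). Nearest-neighbor estimation for ROC analysis under verification bias. {\em International Journal of Biostatistics} {\bf 11}, 109-124.
\item[] Akritas, M. G. (1994). Nearest neighbor estimation of a bivariate distribution under random censoring. {\em Annals of Statistics} {\bf 22}, 1299-1327.
\item[] Blanche, P., Dartigues, J. F., and Jacqmin-Gadda, H. (2013). Review and comparison of ROC curve estimators for a time-dependent outcome with marker-dependent censoring. {\em Biometrical Journal} {\bf 55}, 687-704.
\item[] Borwein, P. and Erd\'elyi, T. (1995). Polynomials and Polynomial Inequalities. New York: Springer.
\item[] Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\em ESAIM: Probability and Statistics} {\bf 9}, 323-375.
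\item[] Breum, M. S. and Martinussen, T. (2024). Efficient nonparametric estimators of discrimination measures with censored survival data. arXiv:2409.05632.
\item[] Chen, G. H. (2019). Nearest neighbor and kernel survival analysis: nonasymptotic error bounds and strong consistency rates. arXiv:1905.05285.
\item[] Dodd, L. E. and Pepe, M. S. (2003). Partial AUC estimation and regression. {\em Biometrics} {\bf 59}, 614-623.
\item[] Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. {\em Annali della Scuola Normale Superiore di Pisa, Classe di Scienze} {\bf 12}, 1001-1021.
\item[] Han, Y., Jiao, J., Weissman, T., and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. {\em Annals of Statistics} {\bf 48}, 3228-3250.
\item[] Heagerty, P. J., Lumley, T., and Pepe, M. S. (2000). Time-dependent ROC curves for censored survival data and a diagnostic marker. {\em Biometrics} {\bf 56}, 337-344.
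\item[] Hsu, C. H., Taylor, J. M. G., Murray, S., and Commenges, D. (2006). Survival analysis using auxiliary variables via non-parametric multiple imputation. {\em Statistics in Medicine} {\bf 25}, 3503-3517.
\item[] Hung, H. and Chiang, C. T. (2011). Nonparametric methodology for the time-dependent partial area under the ROC curve. arXiv:1103.1963.
\item[] Jiang, Y., Metz, C. E., and Nishikawa, R. M. (1996). A receiver operating characteristic partial area index for highly sensitive diagnostic tests. {\em Radiology} {\bf 201}, 745-750.
\item[] Jiao, J., Gao, W., and Han, Y. (2018). The nearest neighbor information estimator is adaptively near minimax rate-optimal. {\em Advances in Neural Information Processing Systems} {\bf 31}.
\item[] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields} {\bf 113}, 221-253.
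\item[] Malani, H. M. (1995). A modification of the redistribution to the right algorithm using disease markers. {\em Biometrika} {\bf 82}, 515-526.
\item[] McClish, D. K. (1989). Analyzing a portion of the ROC curve. {\em Medical Decision Making} {\bf 9}, 190-195.
\item[] Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. {\em Annals of Statistics} {\bf 45}, 1951-1987.
\item[] Sagan, H. (1994). Space-Filling Curves. New York: Springer.
\item[] Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. New York: Springer.
\item[] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\em IEEE Transactions on Information Theory} {\bf 62}, 3702-3720.
\end{description}

\end{document}
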